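\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dbf}{\mathit{dbf}}
\newcommand{\sbf}{\mathit{sbf}}

\begin{document}

\title{Accuracy Guarantees and an Exact Overload Threshold for ROS~2 Multi-threaded Executors with Reentrant Callbacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Response-time bounds are available for processing chains on the default ROS~2 multi-threaded executor, but they do not say how far they are from the true worst case, or which chains have a finite worst case at all. We address both questions for sporadic chains of reentrant callbacks that are all subject to polling. We first give a test for arbitrary deadlines and per-thread reservations. On dedicated cores it is never worse than the default-executor tests of Sobhani, Choi and Kim, once one term of their arbitrary-deadline test is corrected. For schedulable constrained-deadline systems on dedicated cores, with execution times ranging over all positive values up to the WCET, our bound for a chain of $L$ callbacks is within a factor $4L$ of the exact worst case. The corresponding ratio of their bound is unbounded. Under the Strongish Planted Clique Hypothesis, no polynomial-time analysis achieves a factor $L^{1-\varepsilon}$, even with two threads. Finally, let chain $x$ have total WCET $E_x$ and period $T_x$. We prove that chain $\C$ has a finite worst-case response time if and only if $\sum_x E_x/\max(T_x,T_\C)$ is at most the reserved bandwidth, and we give a closed-form bound whenever this holds, even if other chains overload the executor.
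\end{abstract}

\section{Introduction}
A ROS~2 application reacts to its sensors through \emph{processing chains}, in which each callback triggers the next. Callbacks are dispatched by an \emph{executor}, and on a multi-core platform the multi-threaded executor lets $m$ threads share this work. To certify such an application, a designer needs an upper bound on the response time of each critical chain.

Jiang et al.~\cite{jiang} gave the first bounds for this executor, for constrained deadlines. Sobhani, Choi and Kim~\cite{sobhani} developed a response-time analysis (RTA) that also covers arbitrary deadlines. Their main results for the default executor, Theorems~1 and~3 of~\cite{sobhani}, charge the chain under analysis with all the work that other chains can perform while it is active.

Two basic questions remain. The first is accuracy: to our knowledge, no bound for this executor has a proven ratio to the exact worst-case response time. The second is existence. The tests of~\cite{sobhani} need every chain to meet a deadline, and for many light chains they fail beyond about half of the capacity. They cannot tell whether a control chain stays responsive when, say, a logging chain floods the executor.

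We answer these questions by counting polling points as well as time. Our contributions are the following.
\begin{itemize}
\item We give a test for arbitrary deadlines and per-thread reservations that allows some chains to have no deadline (Theorem~\ref{th:rta}). On dedicated cores it is at least as tight as Theorem~1 of~\cite{sobhani}, and as their Theorem~3 after a necessary correction (Sec.~\ref{sec:rta}).
\item For schedulable constrained-deadline systems on dedicated cores, we prove that the bound for a chain of $L$ callbacks is within a factor $4L$ of the exact worst case (Theorem~\ref{th:acc}). The ratio of~\cite{sobhani} is unbounded already for $L=1$ and $m=2$ (Secs.~\ref{sec:acc} and~\ref{sec:eval}).
\item We show that the exponent of $L$ is optimal. Under the Strongish Planted Clique Hypothesis, no polynomial-time analysis is within a factor $L^{1-\varepsilon}$, even for $m=2$ (Theorem~\ref{th:hard}, Sec.~\ref{sec:hard}).
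\item We determine exactly which chains have a finite worst-case response time, at any load and under reservations, and we bound it in closed form (Theorems~\ref{th:closed} and~\ref{th:conv}, Sec.~\ref{sec:over}).
\end{itemize}
All results concern the default executor with reentrant callbacks and polled timers. Theorems~\ref{th:acc} and~\ref{th:hard} also use dense time and allow a job to finish arbitrarily early. We do not treat mutually-exclusive callback groups or priority-driven executors.

\section{Related Work}
Casini et al.~\cite{casini} introduced the polling model of the single-threaded executor. Tang et al.~\cite{tang} tightened its analysis by following a chain through successive processing windows, and Bla{\ss} et al.~\cite{blass} exploited its round-robin behavior. The idea of limiting interference by the number of windows comes from these papers.

For the multi-threaded executor, the analyses closest to ours are those of Jiang et al.~\cite{jiang} and Sobhani et al.~\cite{sobhani}; see the survey~\cite{survey}. Jiang et al.\ give two tests for constrained deadlines. As we understand it, the finer one uses polling to limit the callbacks of one chain that can delay a callback of another, so the case $\nu=d=1$ of our Lemma~\ref{lm:window}(b) should be credited to them. We do not claim to beat that test numerically on every input, but any valid per-chain interference bound can be inserted into ours. Teper et al.~\cite{teper} showed that mutually-exclusive groups can starve callbacks. Other recent work changes the scheduler~\cite{arafat,enright}.

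We borrow several tools from outside ROS~2. Workload bounds, and the capping of a task's interference by the waiting time, are due to Bertogna et al.~\cite{bertogna}. Limiting carry-in work to $m-1$ jobs appears in~\cite{baruah,guan}. Our overload analysis adapts the feasible-ordering argument of Parekh and Gallager~\cite{pg} for generalized processor sharing (GPS), which Burchard and Liebeherr~\cite{bl} extended to overloaded links. GPS is a single fluid server, whereas here there are $m$ non-preemptive servers and instances of a chain can overtake each other.

Eisenbrand and Rothvo{\ss}~\cite{er} proved that fixed-priority response times are hard to approximate, using the arithmetic of periods. Our reduction uses one instance per chain and starts from the dense-subgraph gap of Manurangsi, Rubinstein and Schramm~\cite{mrs}.

\section{Background and System Model}
This section describes the executor and fixes our notation.

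\subsection{The Multi-threaded Executor}
A \emph{job} is one invocation of a callback. Each callback has a FIFO queue of ready jobs, and no job is dropped. The $m$ threads share a \emph{ReadySet}. A thread that has CPU time and no job acts as follows.
\begin{enumerate}
\item If the ReadySet is empty, the thread moves the head of every non-empty queue into it.
\item If the ReadySet now contains a job, the thread \emph{takes} the one whose callback has the highest priority and holds it until it finishes.
\end{enumerate}
These steps take no time. At any instant, releases and completions are processed first, and then free threads act one at a time in any order. Timers are polled like other callbacks, as in the releases from Foxy to Iron~\cite{survey}. (In~\cite{sobhani} timers bypass polling. Their tests do not depend on this choice, but our results do.)

A refill that finds at least one job is a \emph{polling point} (PP), and the jobs it moves form a \emph{batch}. PPs and batches are numbered $1,2,\dots$. A job \emph{waits} from the time it is ready until it is taken. The rules imply two properties.
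\begin{itemize}
\item[(P1)] While some job waits, every thread that has CPU time is executing a job.
\item[(P2)] A batch has at most one job of each callback. At PP $p$, all jobs of earlier batches have been taken, and at most $m-1$ of them are unfinished.
\end{itemize}

\subsection{System Model}
\noindent\textbf{Callbacks.} Callback $\tau_{x,j}$ has worst-case execution time (WCET) $E_{x,j}$. Each of its jobs may need any amount of execution in $(0,E_{x,j}]$.

\smallskip\noindent\textbf{Chains.} There are $n$ chains with disjoint sets of callbacks. Chain $\Gamma_x$ consists of $\tau_{x,1},\dots,\tau_{x,L_x}$, and its instances are released at least $T_x$ apart. The first job of an instance is ready at its release, and each later job is ready when its predecessor finishes. An instance is \emph{active} from its release until its last job finishes. We write
\[
E_x=\sum_j E_{x,j},\qquad b_x=\max_j E_{x,j},\qquad u_x=E_x/T_x,
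\]
and $U=\sum_x u_x$. For a set $F$ of chains, $E_F=\sum_{x\in F}E_x$ and $b_F=\max_{x\in F}b_x$, with $b_\emptyset=0$. The relative deadline $D_x\in[E_x,\infty]$ is \emph{constrained} if $D_x\le T_x$. The exact worst-case response time $R^*_x$ is the supremum of the response times of $\Gamma_x$ over all runs. A system is \emph{schedulable} if no run misses a deadline.

\smallskip\noindent\textbf{Executors.} Thread $k$ has a reservation of $C^r_k$ units every $T^r_k$ units. In any interval of length $\Delta$ it receives at least $\alpha_k(\Delta-\delta_k)$ units of CPU time, where $\alpha_k=C^r_k/T^r_k$ and $\delta_k=2(T^r_k-C^r_k)$~\cite{shin}. The total bandwidth is $A=\sum_k\alpha_k$. A job of $\tau_{x,j}$ holds its thread for at most
\[
\bar E_{x,j}=\max_k\,(\delta_k+E_{x,j}/\alpha_k),
\]
and we put $\bar E_x=\sum_j\bar E_{x,j}$. In at most $L$ disjoint intervals of total length $w$, the threads together receive at least
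\[
\sbf_L(w)=\sum_k\alpha_k\max(0,\,w-L\delta_k).
\]
On \emph{dedicated cores}, $\alpha_k=1$ and $\delta_k=0$, so $\bar E_x=E_x$ and $\sbf_L(w)=mw$. Time is dense. Our upper bounds therefore also hold in the discrete-time periodic model of~\cite{sobhani}.

\section{Challenges in Tightening the Analysis}\label{sec:chal}
We first restate the tests to be improved. For a window length $\Delta>0$, let $X_x=\Delta+D_x-E_x$ and
\[
W^*_x(\Delta)=\lceil X_x/T_x\rceil E_x .
\]
If $D_x>T_x$, let $W_x=W^*_x$. Otherwise let
\[
W_x(\Delta)=\lfloor X_x/T_x\rfloor E_x+\min(E_x,\,X_x\bmod T_x).
\]
Consider a chain $\Gamma_\C$ with $L$ callbacks on dedicated cores in discrete time, and put $w=\Delta-(E_\C-E_{\C,L})$. Theorems~1 and~3 of~\cite{sobhani} bound its response time by $E_\C+w-1$ if, respectively,
\begin{align}
\textstyle\sum_{x\ne\C}W_x(\Delta)&<mw,\label{eq:s1}\\
\textstyle\sum_{x}W^*_x(\Delta)-E_\C&<mw.\label{eq:s3}
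\end{align}
The first condition is for constrained deadlines and the second for arbitrary ones. Both presuppose that all chains meet their deadlines. They have an inherent capacity limit.

\begin{proposition}\label{pr:half}
Let $n-1>m/2$. If every chain passes \eqref{eq:s1} or \eqref{eq:s3} with a bound no larger than its deadline, then
\[
U<\max_x u_x+\frac{m(n-1)}{2(n-1)-m}.
\]
\end{proposition}
\begin{proof}
Let $\Gamma_\C$ have the least slack $D_\C-E_\C$. This slack is at least $w-1$, so $X_x\ge 2w-1$ for all $x$. Each other chain contributes at least $1$, and at least $u_xX_x$, to the left-hand side, and $W^*_\C-E_\C\ge0$. Hence $w>(n-1)/m$ and $U-u_\C<mw/(2w-1)$. The last expression decreases in $w$ for $w>1/2$.
\end{proof}

For many light chains the limit tends to $m/2$, whatever the deadlines. Two further points need repair before we can build on these tests.
\begin{itemize}
\item \emph{Reservations.} The general form of \eqref{eq:s1} in~\cite{sobhani} compares $m(E_\C-E_{\C,L})+\sum_{x\ne\C}W_x$ with the total supply. Take one dedicated thread, one thread with 1 unit every 10, and a single chain with WCETs 10 and 1. The test holds at $\Delta=21$ and reports 21. If the slow thread takes the first job, that job can need 91 time units.
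\item \emph{Self-interference.} Subtracting $E_\C$ in \eqref{eq:s3} is unsafe when $\Delta<E_\C$. Take $m=2$ and a single callback with $E=D=5$ and $T=2$. The test holds at $\Delta=1$ and reports 5, although $U=2.5$. We subtract $\min(E_\C,\Delta)$ instead.
\end{itemize}

Sobhani et al.\ avoid reasoning about processing windows because jobs can span several windows and instances can pile up between callbacks. We show next that both effects are limited by $m$, at any load.

\section{Proposed RTA Framework}
We review the workload bounds (Sec.~\ref{sec:work}), prove two lemmas on polling (Sec.~\ref{sec:poll}), and combine them into a test (Sec.~\ref{sec:rta}). We then bound its error (Sec.~\ref{sec:acc}), show that the error cannot be reduced much in polynomial time (Sec.~\ref{sec:hard}), and turn to overload (Sec.~\ref{sec:over}).

\subsection{Review of Workload Bounds}\label{sec:work}
\begin{lemma}[cf.~\cite{bertogna,sobhani}]\label{lm:work}
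Suppose that within $[r,r+\Delta)$ every instance of $\Gamma_x$ executes only between its release and its deadline. Then $\Gamma_x$ executes at most $W_x(\Delta)\le W^*_x(\Delta)$ there. If one instance is released at $r$, the others execute at most $W^*_x(\Delta)-\min(E_x,\Delta)$.
\end{lemma}
\begin{proof}
For $D_x\le T_x$, the first claim is the workload bound of~\cite{bertogna}. In general, an instance runs on one thread at a time, and $X_x\ge\Delta$. So an instance with deadline $r+y$ executes at most
\[
f(y)=\max\bigl(0,\ \min(E_x,\,X_x,\,y,\,\Delta+D_x-y)\bigr)
\]
in the window. This is the length of $[0,E_x]\cap(y-X_x,y]$. Deadlines are at least $T_x$ apart, so each point lies in at most $\lceil X_x/T_x\rceil$ of the intervals $(y-X_x,y]$. The values $f(y)$ therefore sum to at most $W^*_x(\Delta)$. The instance released at $r$ accounts for $f(D_x)=\min(E_x,\Delta)$ of this sum.
\end{proof}

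\subsection{Queues and Batches}\label{sec:poll}
The first lemma says that an unbounded backlog can form only at the first callback of a chain.

\begin{lemma}\label{lm:queue}
For $j\ge2$, the queue of $\tau_{x,j}$ never holds more than $m$ jobs. At any time, at most $mL_x$ active instances of $\Gamma_x$ have left the queue of $\tau_{x,1}$.
\end{lemma}
\begin{proof}
Fix $j\ge2$. Let $c_p$ count the instances whose job $j-1$ is in one of the first $p$ batches but whose job $j$ is not. We show $c_p\le m$ by induction from $c_0=0$.

If batch $p$ has a job of $\tau_{x,j}$, one instance leaves the count and at most one enters, so $c_p\le c_{p-1}$. Otherwise the queue of $\tau_{x,j}$ was empty at PP $p$. Then job $j-1$ of each counted instance is either in batch $p$ or is an unfinished job of an earlier batch. By (P2), $c_p\le 1+(m-1)$.

Between PPs $p$ and $p+1$, every job in the queue belongs to an instance counted by $c_p$. This proves the first claim. For the second, add these counts over $j=2,\dots,L_x$, and note that by (P2) at most $m$ jobs of $\tau_{x,L_x}$ are polled and unfinished.
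\end{proof}

Call $[s,t)$ a \emph{$d$-interval} if every job that executes in it belongs to a batch formed before $s$ or to one of the first $d$ batches formed from $s$ on. If a job becomes ready at $s$ in position at most $d$ of its queue, then by (P2) its waiting interval is a $d$-interval.

\begin{lemma}\label{lm:window}
The following hold in a $d$-interval.
\begin{enumerate}
\item[(a)] Any set $F$ of chains executes at most $(d+1)E_F+(m-1)b_F$.
\item[(b)] If at most $\nu$ instances of $\Gamma_x$ are active at each time of the interval, at most $(d+1)\nu$ of its jobs execute.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p$ be the last PP before $s$, or $0$ if there is none. A job that executes in the interval is in one of the batches $p,\dots,p+d$, or is one of the at most $m-1$ older jobs unfinished at PP $p$. This gives (a).

For (b), the executing jobs from batches up to $p$ are ready and unfinished at $s$, so they belong to distinct instances active at $s$. The jobs of each later batch belong to distinct instances active at its PP.
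\end{proof}

\subsection{Response Time of Chains}\label{sec:rta}
Fix a chain $\Gamma_\C$ with $D_\C<\infty$, let $L=L_\C$, and let $w>0$ be a candidate bound on its total waiting time. Define
\begin{align*}
\Delta&=w+\bar E_\C-\bar E_{\C,L},\qquad \nu_x=\lceil D_x/T_x\rceil,\\
K&=L+\nu_\C+(L-1)\min(m,\nu_\C).
\end{align*}
Form a list with $\lceil(\Delta+D_x)/T_x\rceil$ copies of each of $E_{x,1},\dots,E_{x,L_x}$. Let $S_x$ be the sum of its $K\nu_x$ largest entries, or of all entries if there are fewer. Set $I_x=\infty$ if $D_x=\infty$, and otherwise
\begin{align*}
I_x&=\min\{W_x(\Delta),\ \nu_xw,\ S_x\}\qquad(x\ne\C),\\
I_\C&=\min\{W^*_\C(\Delta)-\min(E_\C,\Delta),\ (\nu_\C-1)w,\ S_\C\}.
\end{align*}
The demand bound is
\begin{equation}\label{eq:dbf}
\dbf(w)=\min_{F}\Bigl\{KE_F+L(m-1)b_F+\sum_{x\notin F}I_x\Bigr\},
\end{equation}
where $F$ ranges over all sets of chains. To evaluate it, try each value $b$ of $b_F$ and put into $F$ the chains with $b_x\le b$ and $KE_x<I_x$.

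\begin{theorem}\label{th:rta}
Let $\dbf(w)<\sbf_L(w)$. An instance of $\Gamma_\C$ released at $r$ waits for less than $w$ in total, and finishes before $r+\bar E_\C+w$, provided that no deadline earlier than $r+\Delta$ is missed.

Consequently, if every chain with a finite deadline has such a $w$ with $\bar E_\C+w\le D_\C$, then the system is schedulable and these bounds hold for all instances.
\end{theorem}
\begin{proof}
Suppose the instance $J$ accumulates waiting time $w$ by time $t$, with $t$ minimal. Until $t$ it has held threads only for its first $L-1$ jobs, so $t\le r+\Delta$. Its waiting time in $[r,t)$ consists of at most $L$ intervals. By (P1), the threads execute at least $\sbf_L(w)$ in them.

We now bound this work from above. An instance of $\Gamma_x$ active at a time $t'<r+\Delta$ has its deadline after $t'$. So at most $\nu_x$ instances are active at $t'$, and at most $\lceil(\Delta+D_x)/T_x\rceil$ are active at some time in $[r,r+\Delta)$.

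The first job of $J$ enters its queue in position at most $d_1=\nu_\C$. By Lemma~\ref{lm:queue}, job $j\ge2$ enters in position at most $d_j=\min(m,\nu_\C)$. The $j$th waiting interval is thus a $d_j$-interval, and $\sum_j(d_j+1)=K$.

By Lemma~\ref{lm:window}(a), the chains in any set $F$ execute at most $KE_F+L(m-1)b_F$ in the waiting intervals. A chain $\Gamma_x\notin F$ with a finite deadline executes at most $S_x$, by Lemma~\ref{lm:window}(b). It executes at most $\nu_xw$, because each active instance uses at most one thread; for $x=\C$ this improves to $(\nu_\C-1)w$, because $J$ is waiting. Lemma~\ref{lm:work} gives the remaining term of $I_x$. The total is at most $\dbf(w)$, a contradiction.

For the second statement, consider an instance with the earliest missed deadline. Since $\Delta\le D_\C$, the first statement applies to it and shows that it finishes in time.
\end{proof}

The proof uses $I_x$ only as a bound on the work of $\Gamma_x$ while $J$ waits. Any other valid bound on that quantity can be added to the minimum.

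\begin{corollary}\label{co:dom}
On dedicated cores in discrete time, Theorem~\ref{th:rta} gives the bound $E_\C+w-1$, and $E_\C+w-1\le D_\C$ suffices in its second statement. Its condition holds whenever \eqref{eq:s1} holds with constrained deadlines, and whenever \eqref{eq:s3} holds with $\min(E_\C,\Delta)$ subtracted in place of $E_\C$.
\end{corollary}
\begin{proof}
An integer waiting time below the integer $w$ is at most $w-1$, and $E_\C+w-1\le D_\C$ still implies $\Delta\le D_\C$. Take $F=\emptyset$ in \eqref{eq:dbf}, and note that $I_\C=0$ if $D_\C\le T_\C$.
\end{proof}

The corrected form of \eqref{eq:s3} coincides with the original whenever $\Delta\ge E_\C$.

\subsection{Accuracy for Constrained Deadlines}\label{sec:acc}
Let $b_{(1)}\ge b_{(2)}\ge\cdots$ be the values $b_x$ for $x\ne\C$, padded with zeros, and define
\[
\beta_\C=\min_{0\le h<m}\ \frac1{m-h}\sum_{i>h}b_{(i)}.
\]

\begin{lemma}\label{lm:lower}
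On dedicated cores, $R^*_\C\ge E_\C+\beta_\C/2$.
\end{lemma}
\begin{proof}
If $n-1<m$ then $\beta_\C=0$, so assume $n-1\ge m$. Fix $\eta>0$ below half of every WCET. Each other chain $\Gamma_x$ will release one instance. Let $j_x$ be the position of its largest callback. That job is \emph{long} and runs for $b_x$; the jobs before it are \emph{short}. The $m-1$ chains with the largest $b_x$ are \emph{early}.

We place the long jobs of the early chains in batch $P-1$ and the other long jobs in batch $P$. Release an early chain at PP $P-j_x$ and any other chain at PP $P-j_x+1$, where $P$ is the least integer making these numbers positive. It suffices that each released chain contribute a job to every batch up to its long job.

To achieve this, proceed as follows after each PP $p<P$. While the ReadySet is non-empty, all threads hold jobs and at least one of these is short. End one short job, so that its thread takes the next job. Once the ReadySet is empty, end all running short jobs at a common instant, and make the releases for PP $p+1$ at that instant. No PP occurs earlier, because either all threads are busy or no job has finished since PP $p$. Choose the short execution times so that less than $\eta$ elapses between PP 1 and PP $P$.

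Let PP $P$ occur at time 0. Let $t$ be the next time at which a free thread finds the ReadySet empty. Then $t\ge b_{(m)}-\eta$. Otherwise the $m-1$ early long jobs would still be running at $t$, so the remaining thread would have finished all of batch $P$, including a job of length $b_{(m)}$. In particular $t>\eta$. Release $\Gamma_\C$ at time $\eta$ and let its jobs run for their WCETs. It cannot start before $t$, so $R^*_\C\ge E_\C+t-\eta$.

We finish with a list-scheduling estimate in the style of~\cite{graham}. Let $h\le m-1$ early long jobs be unfinished at $t$. All other long jobs have been taken by the other $m-h$ threads. Each of these threads has taken long jobs of total length at most $\eta+t+b_{(m)}\le 2t+2\eta$. Hence $\beta_\C\le2t+2\eta$. Letting $\eta\to0$ proves the claim.
\end{proof}

\begin{theorem}\label{th:acc}
Consider a schedulable system with constrained deadlines on dedicated cores. Let $\hat R_\C$ be the infimum of the bounds given by Theorem~\ref{th:rta} for a chain with $L$ callbacks. Then
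\[
E_\C+\tfrac12\beta_\C\ \le\ R^*_\C\ \le\ \hat R_\C\ \le\ E_\C+2L\beta_\C .
\]
In particular, $\hat R_\C-E_\C\le4L(R^*_\C-E_\C)$ and $\hat R_\C\le4LR^*_\C$.
\end{theorem}
\begin{proof}
The first two inequalities are Lemma~\ref{lm:lower} and Theorem~\ref{th:rta}. Here $\nu_x=1$ for all $x$, so $K=2L$, $I_\C=0$ and $I_x\le\min(w,2Lb_x)$. Let $h$ attain the minimum in $\beta_\C$. For every $w>2L\beta_\C$,
\[
\dbf(w)\le hw+2L(m-h)\beta_\C<mw.\qedhere
\]
\end{proof}

The same calculation shows that a constrained-deadline system on dedicated cores is schedulable if $E_x+2L_x\beta_x<D_x$ for all $x$. The bound $E_\C+2L\beta_\C$ needs only a sort to compute.

\subsection{Limits of Polynomial-Time Analysis}\label{sec:hard}
The factor $L$ arises because our bound lets the largest callbacks of all chains meet in every waiting interval. Deciding how often they can really meet turns out to contain a dense-subgraph problem.

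The \emph{Strongish Planted Clique Hypothesis} (SPCH)~\cite{mrs} is the following unproven assumption. For some $\theta\in(0,1/2)$, no randomized algorithm with running time $n_0^{o(\log n_0)}$ distinguishes the random graph $\mathcal G(n_0,1/2)$ from the same graph with a planted clique of size $\lceil n_0^\theta\rceil$, with success probability $2/3$ in each case. We use Lemmas~4 and~5 of~\cite{mrs}, with their parameters $k$ and $\ell$ both set to $3k$.

\begin{lemma}[\cite{mrs}]\label{lm:mrs}
Let $3k\ge20$ and $n_0^{0.99\theta}\ge9k^2$. A randomized procedure with running time $n_0^{O(k)}$ maps an $n_0$-vertex graph to a graph $G$ with these properties.
\begin{enumerate}
\item[(i)] If the input has a clique of size $\lceil n_0^\theta\rceil$, then $G$ has a clique of size $3k$ with probability at least $0.9$.
\item[(ii)] If the input is $\mathcal G(n_0,1/2)$, then with probability at least $0.9$ every set $S$ of at most $3k$ vertices of $G$ spans at most $d|S|$ edges, where $d=10^7\log n_0/(3k\theta^2)$.
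\end{enumerate}
\end{lemma}

Let $G$ have vertex set $V$, with $|V|=N$, and fix a constant integer $\ell\ge1$. We give each vertex $v$ two positive integers $\varphi(v)$ and $\psi(v)$. These $2N$ \emph{labels} are distinct and form a generalized Sidon set~\cite{bose}:
\begin{itemize}
\item[($*$)] two multisets of labels of the same size, at most $2\ell$, have equal sums only if they are equal.
\end{itemize}
For example, use the numbers $\sum_{i=1}^{2\ell}z^iB^{i-1}$ for $z=1,\dots,2N$, with $B=2\ell(2N)^{2\ell}+1$. The base-$B$ digits of a sum are the first $2\ell$ power sums of the $z$'s, which determine the multiset by Newton's identities. The labels are polynomially bounded in $N$.

\begin{lemma}\label{lm:hits}
Let $V_1,\dots,V_k$ partition $V$, and suppose that every set $S$ of at most $3k$ vertices spans at most $d|S|$ edges. Let $s_1,\dots,s_k$ be integers and $Y$ a set of at most $2k$ integers. Call an ordered pair $(u,v)$ of adjacent vertices a \emph{hit} if $s_x+\psi(v)+\varphi(u)\in Y$, where $v\in V_x$. Then there are $O(dk^{1+3/\ell})$ hits, with a constant depending only on $\ell$.
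\end{lemma}
\begin{proof}
Let $V'$ be the set of second components of hits. For $v\in V'\cap V_x$, call $s_x+\psi(v)$ the \emph{origin} of $v$.

\emph{Step 1: $|V'|=O(k^{1+1/\ell})$.} For each $v\in V'$ choose one hit $(u,v)$, and join the index $x$ with $v\in V_x$ to the element $s_x+\psi(v)+\varphi(u)$ of $Y$. This gives a bipartite multigraph with at most $3k$ vertices and $|V'|$ edges. Along a cycle, the sum of $\varphi(u)+\psi(v)$ over the odd edges equals the sum over the even edges. Different edges have different $v$, so by ($*$) there is no cycle of length at most $2\ell$. By the Moore bound~\cite{moore}, a graph on $M$ vertices with no such cycle has $O(M^{1+1/\ell})$ edges.

\emph{Step 2.} Let $\mathcal H$ be the bipartite graph between the origins and $Y$ that joins $o$ to $y$ by an edge of color $u$ if $y-o=\varphi(u)$. It has $M=O(k^{1+1/\ell})$ vertices, and the edges at a vertex have distinct colors. If it has $\gamma M$ edges with $\gamma>\ell$, it has a subgraph of minimum degree at least $\gamma$. From an origin $o$ in that subgraph there are at least $(\gamma-\ell)^\ell$ walks with $\ell$ distinct colors $u_1,\dots,u_\ell$.

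Such a walk ends at $o+\varphi(u_1)-\varphi(u_2)+\cdots$. If two of them end at the same vertex, move the negative terms across and apply ($*$). Since no color repeats within a walk, the two walks use the same set of colors. The sequence of colors determines the walk, so $(\gamma-\ell)^\ell\le\ell!\,M$. Hence $\mathcal H$ has $O(M^{1+1/\ell})=O(k^{1+3/\ell})$ edges.

\emph{Step 3.} Fix an origin $o$. Let $V^o$ be the set of vertices with origin $o$, and $U^o$ the set of colors at $o$ in $\mathcal H$. Then $|V^o|\le k$, since each $V_x$ contributes at most one vertex, and $|U^o|\le2k$. A hit $(u,v)$ with $v\in V^o$ has $u\in U^o$, so there are at most $2d(|V^o|+|U^o|)$ such hits. Summing over $o$ and using Steps 1 and 2 completes the proof.
\end{proof}

\begin{theorem}\label{th:hard}
Assume SPCH and fix $\varepsilon>0$. No polynomial-time algorithm, given a system and a chain $\Gamma_\C$ with $L$ callbacks, always returns a number $R$ with $R^*_\C\le R\le L^{1-\varepsilon}R^*_\C$. This holds even for schedulable systems on two dedicated cores with $D_x=T_x$ for all $x$.
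\end{theorem}
\begin{proof}
Apply Lemma~\ref{lm:mrs} with $k=\lceil\log n_0/\log\log n_0\rceil$, so that $d=O(\log k)$. Fix $\ell\ge6/\varepsilon$. Assign each vertex of $G$ independently and uniformly to one of $V_1,\dots,V_k$.

\emph{Construction.} The chain $\Gamma_\C$ has $L=k+1$ callbacks of WCET 1, with the lowest priorities. Let $Q=L+2$, and let $\Lambda$ be $2Q$ times the largest label. Each of the chains $\Gamma_1,\dots,\Gamma_k$ has $\Lambda$ callbacks. For each $v\in V_x$ and each neighbor $u$ of $v$, the callback of $\Gamma_x$ in position $Q(\varphi(u)+\psi(v))$ is \emph{heavy}, with WCET 1. The other callbacks of these chains have WCET $1/(k\Lambda)$, so their total is at most 1.

Set all periods and deadlines to $1+\sum_xE_x$, where the sum includes $\Gamma_\C$. A maximal interval in which some instance is active then has length at most $\sum_xE_x$ and contains at most one release of each chain. In particular the system is schedulable.

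\emph{Case (i): $G$ has a clique of size $3k$.} Except with probability at most $2^k2^{-3k}$, the clique meets at least $k/2$ of the classes $V_x$. Select a clique vertex $v_x$ from each class it meets. Select $k$ further clique vertices $u_1,\dots,u_k$, in increasing order of $\varphi$. Let $\Psi=\max_x\psi(v_x)$.

Release each selected chain $\Gamma_x$ at PP $Q(\Psi-\psi(v_x))+1$, and release $\Gamma_\C$ at PP 1. We will make every released $\Gamma_x$ contribute one job to every batch. Its job in batch $q_j=Q(\Psi+\varphi(u_j))$ then has position $Q(\varphi(u_j)+\psi(v_x))$ and is heavy.

Let job $j$ of $\Gamma_\C$ hold one thread while the other thread runs the batches before $q_j$, with execution times so small that this takes less than one time unit. That thread polls only when it has finished a batch, so no chain misses a batch. End job $j$ of $\Gamma_\C$ together with the last job of batch $q_j-1$. Job $j+1$ then enters batch $q_j$ and is taken last.

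Run the heavy jobs of batch $q_j$ in pairs for one time unit each. If one is left over, it is taken together with the job of $\Gamma_\C$, and we give it a very small execution time. Job $j+1$ waits at least $(k-2)/4$, and we continue in the same way with $q_{j+1}$. Therefore $R^*_\C\ge k(k-2)/4$.

\emph{Case (ii): $G$ is sparse as in Lemma~\ref{lm:mrs}(ii).} Consider any run and any instance $J$ of $\Gamma_\C$. Let its jobs be in batches $p_1<\dots<p_L$. At a PP between $p_1$ and $p_L$ that is not one of the $p_j$, a job of $J$ holds one thread and the other thread is polling. Every other active instance therefore has its current job in a queue and contributes it to the batch.

So within $[p_1,p_L]$ each $\Gamma_x$ misses at most $L$ batches while it is active. Hence there is an integer $\sigma_x$ such that, whenever the job of $\Gamma_x$ in position $z$ is in a batch $p\in[p_1,p_L]$,
\[
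0\le p-\sigma_x-z\le L.
\]

We count the heavy jobs that execute while $J$ waits. By Lemma~\ref{lm:window}(b), at most $2k$ do so in the first waiting interval. In the $j$th interval, for $j\ge2$, all executing jobs but at most one are in batch $p_j-1$ or $p_j$. Thus, with at most $3k$ exceptions, each such heavy job satisfies
\[
0\le p_j-\sigma_x-Q(\varphi(u)+\psi(v))<Q
\]
for some $j\ge2$, where $(u,v)$ is the pair defining its position. Put $s_x=\lfloor\sigma_x/Q\rfloor$, and let $Y$ consist of the numbers $\lfloor p_j/Q\rfloor$ and $\lfloor p_j/Q\rfloor-1$ for $2\le j\le L$. Then $(u,v)$ is a hit.

Both threads are busy while $J$ waits. Lemma~\ref{lm:hits} now gives
\[
R^*_\C\le L+\tfrac12\bigl(1+3k+O(dk^{1+3/\ell})\bigr)=O(k^{1+\varepsilon/2}\log k).
\]

\emph{Conclusion.} An algorithm as in the statement returns at least $k(k-2)/4$ in case (i) and $O(k^{2-\varepsilon/2}\log k)$ in case (ii). For large $n_0$ it separates the cases, and so solves planted clique with success probability above $2/3$. The system has size $N^{O(1)}=n_0^{O(k)}$, so the total running time is $n_0^{o(\log n_0)}$. This contradicts SPCH.
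\end{proof}

\subsection{Arbitrary Deadlines and Overload}\label{sec:over}
We now drop all assumptions on deadlines and allow reservations again. Number the chains so that $T_1\ge\dots\ge T_n$, and define
\[
\rho_i=\sum_x\frac{E_x}{\max(T_x,T_i)}.
\]
This is the utilization of the system after every faster chain has been slowed to the period of $\Gamma_i$. Let
\[
A_i=A-\sum_{x<i}u_x,\qquad \hat E_i=\sum_{x\ge i}E_x,\qquad \hat b_i=\max_{x\ge i}b_x .
\]
The sequence $\rho_i$ is non-decreasing, and $\rho_i\le A$ is equivalent to $\hat E_i\le A_iT_i$. Finally let
\begin{align*}
H_i={}&A\bar E_i+L_i\textstyle\sum_k\alpha_k\delta_k\\
&+\bigl(2+(L_i-1)(m+1)\bigr)\hat E_i+L_i(m-1)\hat b_i .
\end{align*}

Fix a run. We compare it with a fluid schedule that serves an instance of $\Gamma_x$ released at $r$ at a constant rate throughout $[r,r+T_x)$, by exactly its actual execution demand. The fluid schedule serves $\Gamma_x$ at rate at most $u_x$. Let $\mathrm{lag}_x(t)$ be the fluid service minus the actual service of $\Gamma_x$ up to time $t$. Put $g_i(t)=\sum_{x\le i}\mathrm{lag}_x(t)$, with $g_0=0$. At most one released instance of $\Gamma_x$ is incomplete in the fluid schedule, so
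\begin{equation}\label{eq:laglow}
\mathrm{lag}_x(t)\ge-E_x .
\end{equation}

\begin{lemma}\label{lm:age}
Let $\rho_i\le A$. Let an instance of $\Gamma_i$ be released at $r$, and let $t\ge r$ be no later than its finishing time. Then for some $s\le r$,
\[
A_i(t-r)\le H_i+g_{i-1}(s)-g_{i-1}(t).
\]
\end{lemma}
\begin{proof}
Call the instance $J$. Let $s\le r$ be the latest release of $\Gamma_i$ that found the queue of $\tau_{i,1}$ empty, and let $q$ be the number of its releases in $[s,r]$. Then $(q-1)T_i\le r-s$. The queue stays non-empty from $s$ until the first job of $J$ leaves it, which happens at the $q$th PP from $s$ on.

The time from $s$ until that job is taken is therefore a $q$-interval throughout which some job waits. By Lemma~\ref{lm:queue}, the later waiting intervals of $J$ are $m$-intervals. Cut off at $t$, these are at most $L_i$ intervals of total length at least $t-s-\bar E_i$. By (P1), the work done in them is at least
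\[
A(t-s-\bar E_i)-L_i\textstyle\sum_k\alpha_k\delta_k .
\]
By Lemma~\ref{lm:window}(a), the chains $x\ge i$ contribute at most
\[
\bigl(q+1+(L_i-1)(m+1)\bigr)\hat E_i+L_i(m-1)\hat b_i .
\]
In all of $[s,t)$, the chains $x<i$ execute at most
\[
(t-s)\textstyle\sum_{x<i}u_x+g_{i-1}(s)-g_{i-1}(t).
\]
Combining the three bounds,
\[
A_i(t-s)\le(q-1)\hat E_i+H_i+g_{i-1}(s)-g_{i-1}(t).
\]
The claim follows from $(q-1)\hat E_i\le(q-1)A_iT_i\le A_i(r-s)$.
\end{proof}

The next lemma bounds the joint lag of the slower chains. As in the GPS analysis~\cite{pg,bl}, treating them jointly avoids multiplying the bounds of successive chains.

\begin{lemma}\label{lm:lag}
If $\rho_i\le A$, then $g_i(t)\le Z_i:=\sum_{x\le i}u_xH_x/A_x$ for all $t$.
\end{lemma}
\begin{proof}
We use induction on $i$, starting from $g_0=Z_0=0$. The hypothesis for $i-1$ applies because $\rho_i$ is non-decreasing. Let $\lambda=u_i/A_i$, so that $\lambda\le E_i/\hat E_i\le1$.

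If no instance of $\Gamma_i$ is active at $t$, then $\mathrm{lag}_i(t)\le0$ and we are done. Otherwise let $r$ be the release time of the oldest active instance. All earlier instances are complete, so $\mathrm{lag}_i(t)\le u_i(t-r)$. By Lemma~\ref{lm:age} and the induction hypothesis,
\begin{align*}
g_i(t)&\le g_{i-1}(t)+\lambda\bigl(H_i+Z_{i-1}-g_{i-1}(t)\bigr)\\
&=(1-\lambda)g_{i-1}(t)+\lambda Z_{i-1}+\lambda H_i\\
&\le Z_{i-1}+\lambda H_i=Z_i.\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{th:closed}
If $\rho_i\le A$, then, whatever the total utilization,
\[
R^*_i\le\frac1{A_i}\Bigl(H_i+\sum_{x<i}\bigl(E_x+u_xH_x/A_x\bigr)\Bigr).
\]
On dedicated cores, with $L_{\max}=\max_xL_x$, this implies
\[
R^*_i\le\frac{(2mL_{\max}+2)\sum_xE_x}{m-\sum_{x<i}u_x}.
\]
\end{theorem}
\begin{proof}
In Lemma~\ref{lm:age}, bound $g_{i-1}(s)$ by Lemma~\ref{lm:lag} and $-g_{i-1}(t)$ by \eqref{eq:laglow}. On dedicated cores, $H_x\le(2mL_x+1)\hat E_x$. Together with $u_x/A_x\le E_x/\hat E_x$ for $x\le i$, this gives the second bound.
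\end{proof}

Since $\rho_i\le U$, every chain is covered when $U\le A$. For $U<m$ on dedicated cores, finiteness alone could also be obtained by a classical busy-window argument~\cite{baruah}. Theorem~\ref{th:closed} extends to full load and overload, and its condition cannot be weakened.

\begin{theorem}\label{th:conv}
Let $\rho_i>A$. Consider any run in which all chains are released periodically from time 0, all jobs need their WCETs, and each reservation delivers exactly its budget in every period. Then the response times of $\Gamma_i$ are unbounded. Hence $R^*_i<\infty$ if and only if $\rho_i\le A$.
\end{theorem}
\begin{proof}
Suppose they are bounded. Below, $O(1)$ denotes a quantity bounded independently of $s$ and $t$. In any interval $[s,t]$, at least $(t-s)/T_i-O(1)$ instances of $\Gamma_i$ are released and completed. Their first jobs are in distinct batches, so the interval contains at least that many PPs.

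Fix a chain $\Gamma_x$ and a time $t$. If the queue of $\tau_{x,1}$ is empty at $t$, at least $t/T_x-O(1)$ instances have left it. Otherwise let $s\le t$ be the latest release that found it empty. Then $s/T_x$ instances left it before $s$, and one more left at each PP in $[s,t]$. In both cases at least $t/\max(T_x,T_i)-O(1)$ instances have left it.

By Lemma~\ref{lm:queue}, all but $mL_x$ of these instances are complete at $t$. The work done by time $t$ is therefore at least $\rho_it-O(1)$. The supply is at most $At+O(1)$, which is a contradiction for large $t$. The equivalence now follows from Theorem~\ref{th:closed}.
\end{proof}

\section{Evaluation}\label{sec:eval}
Our comparison is analytical; we report no measurements. Corollary~\ref{co:dom} shows that nothing is lost on dedicated cores, and the following examples show what is gained.

\subsection{Constrained Deadlines}
Let $m=2$. The chain $\Gamma_\C$ has one callback of WCET 1, and each of two other chains has $M$ callbacks of WCET 1. All periods and deadlines are $4M$. We have $\beta_x=1$ for all three chains, so the system is schedulable and $R^*_\C\le\hat R_\C\le3$.

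In \eqref{eq:s1}, each other chain contributes $\max(M,\Delta)$ for $\Delta\le2M$. The test first succeeds at $\Delta=2M+1$ and reports $2M+1$. Its ratio to the exact worst case is therefore unbounded, even for $L=1$.

\subsection{High Utilization and Overload}
Take $n$ chains with $u_x=m/n$ on $m$ dedicated cores. For large $n$, Proposition~\ref{pr:half} shows that the tests of~\cite{sobhani} reject this system for every choice of deadlines. Theorem~\ref{th:closed} bounds all of its chains.

For overload, take four dedicated cores and three chains. Chain $\Gamma_1$ has three callbacks of WCET 20 and period 200. Chain $\Gamma_2$ has two of WCET 10 and period 20. Chain $\Gamma_3$ has two of WCET 5 and period 2. Then $\rho_1=0.45$, $\rho_2=1.8$ and $\rho_3=U=6.3$.

By Theorem~\ref{th:conv}, $\Gamma_3$ has no finite bound, so an analysis that needs one for every chain does not apply. Theorem~\ref{th:rta}, with $D_1=200$, $D_2=D_3=\infty$ and $F=\{2,3\}$, gives $\dbf(68)\le270<272$ and hence $R^*_1\le128$. Theorem~\ref{th:closed}, with $H_1=1500$ and $H_2=350$, gives $R^*_2\le522.5/3.7<142$. Both bounds remain valid however small the period of $\Gamma_3$ becomes.

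\section{Conclusion}
We analyzed the default ROS~2 multi-threaded executor with reentrant, polled callbacks by counting batches. For schedulable constrained-deadline systems on dedicated cores, the resulting bound is within a factor $4L$ of the exact worst case, and under SPCH the exponent of $L$ cannot be improved in polynomial time. For arbitrary loads and reservations, a single inequality decides whether a chain has a finite worst-case response time.

Several questions remain. We have no accuracy guarantee for arbitrary deadlines, and we do not claim that the constants in Theorems~\ref{th:acc} and~\ref{th:closed} are optimal. It would also be useful to find the overload threshold for mutually-exclusive groups on a starvation-free executor such as that of~\cite{teper}.

\end{document}
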